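\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\bproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}

\begin{document}

\title{Delayed information and no arbitrage\\ in Markov markets with singular drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A singular drift, such as a local time term, creates arbitrage for a trader who sees prices instantly. We ask when a delay $\theta>0$ in the information removes this arbitrage. The market is driven by a time-homogeneous Markov process whose transition probabilities are all equivalent, and trading takes place on a bounded interval which begins after time $0$.

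If the prices are locally bounded functions of this process, we prove that every delay removes all arbitrage, by constructing an equivalent pricing measure for the delayed trader. Any finite number of assets is allowed. They may be reflected, skew or discontinuous, and they need not be semimartingales.

Next we add an additive functional to the prices or returns, and assume that the state can move quickly while this functional hardly changes. We find an explicit critical horizon $T^*$ which does not depend on the delay. Below $T^*$ there is a pricing measure for every $\theta>0$. Above $T^*$ a deterministic strategy is an arbitrage. For the local time market of Agram and \O ksendal, with constant coefficients and a Brownian part in the underlying process, we get $T^*=\infty$.

Finally, for integrable prices which are functions of the state, a local lower bound on the transition probabilities implies that the exponential utility certainty equivalent is $O(1/\theta)$. This order is attained by Brownian motion between two reflecting barriers.
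\end{abstract}

\section{Introduction}

A drift which is singular with respect to Lebesgue measure leads to arbitrage. The trader holds the asset only on the null set of times which carries the drift, and collects the drift without risk. See Karatzas \& Shreve \cite{KS}, and Jarrow \& Protter \cite{JP}, where such drifts come from the interventions of a large trader. For arbitrage caused by reflecting barriers and skew points, see \cite{ACU,BDH,CU}.

Agram \& \O ksendal \cite{AO} pointed out that this strategy needs instantaneous information. They studied a jump diffusion with a local time drift and a trader with a delay $\theta$. They obtained a logarithmic value which is finite for $\theta>0$ and, in the Brownian case, of order $\theta^{-1/2}$. From the finiteness they concluded that there is no arbitrage. Their method is tied to one drift and one utility function. Moreover, a finite logarithmic value does not in general exclude arbitrage; see \cite{KK} and, for delayed information, Example \ref{ex:pi} below.

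The right object to look for is an equivalent measure under which the optional projection of the price on the trader's filtration is a martingale. Kabanov \& Stricker \cite{KaS} in discrete time, and Cuchiero \textit{et al} \cite{CKT} in continuous time, proved that its existence is equivalent to a suitable absence of arbitrage. These theorems do not say which models have such a measure. Bank \& Dolinsky \cite{BD} and Dolinsky \cite{D1} constructed such measures in Brownian and Gaussian markets which are free of arbitrage already without delay. For fractional Brownian motion and related processes, arbitrage has been excluded by waiting times \cite{Ch,JPS} or by a delay \cite{Dk}, using support arguments which give no pricing measure. The closest result in spirit concerns another friction. Guasoni \textit{et al} \cite{GRS} showed that a continuous price with conditional full support has a consistent price system under any positive transaction cost. Our aim is a result of comparable scope for delays.

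We now describe the model. Let $E$ be a Polish space, and let $\Omega$ be the space of c\`adl\`ag paths $(X,A):[0,\infty)\to E\times\RR^d$ with $A_0=0$. Let $(P_x)_{x\in E}$ be a Borel family of laws on $\Omega$ with $P_x(X_0=x)=1$ and the Markov property: given the path up to time $s$, the shifted path $(X_{s+t},A_{s+t}-A_s)_{t\ge0}$ has law $P_{X_s}$. Thus $A$ can be a local time, a time integral, a L\'evy process or a sum of these. Further additive coordinates, observed but not traded, may be included in the path. They play no role in the proofs. We write $P_\mu=\int P_x\,\mu(dx)$. The market measure $P$ is any one of the $P_\mu$, and $(\cF_t)$ is the usual augmentation of the natural filtration. Our basic assumption is the following:
\begin{itemize}
\item[(R)] There is a probability measure $m$ on $E$ such that $P_x(X_t\in\cdot)$ is equivalent to $m$ for all $x\in E$ and $t>0$.
\end{itemize}
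One can invest in:
\begin{itemize}
\item A risk free asset, which we use as num\'eraire.
\item $d$ risky assets, described by
\begin{equation}
Z_t=g(X_t)+A_t,
\end{equation}
where $g:E\to\RR^d$ is Borel and locally bounded.
\end{itemize}
If $Z$ is the discounted price, a strategy $H$ counts shares. If $Z$ is the cumulative discounted return, $H$ is the discounted amount invested. By \emph{the semimartingale case} we mean that $Z$ is a semimartingale under every $P_\mu$.

Trading takes place on $I=[t_0,t_1]$, where $t_0>0$ and $T=t_1-t_0>0$. The trader's information is
\[
\cG_t=\cF_{(t-\theta)^+},\qquad \theta>0 .
\]
The set $\mathcal A_\theta$ of admissible strategies contains all simple processes $H=\sum_iH_i1_{(s_i,s_{i+1}]}$, with finitely many deterministic times $s_i\in I$ and $\cG_{s_i}$-measurable $H_i$. In the semimartingale case it also contains all $(\cG_t)$-predictable, $Z$-integrable $H$ with $\int_I|H_t|^2dt<\infty$ a.s. No credit line is imposed. The gain is $G(H)=\int_{t_0}^{t_1}H_t\cdot dZ_t$, and $H$ is an \emph{arbitrage} if $G(H)\ge0$ a.s. and $P(G(H)>0)>0$.

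\begin{definition}\label{def:pm}
A probability measure $Q\sim P$ is a \emph{pricing measure for the delay $\theta$} if
\begin{itemize}
\item[(a)] $\sup_{t\in I}\EE_Q|Z_t-Z_{t_0}|<\infty$, and $\EE_Q[Z_t-Z_s|\cG_s]=0$ for all $s\le t$ in $I$;
\item[(b)] $\EE_Q[G(H)]=0$ for every $H\in\mathcal A_\theta$ with $\EE_Q[G(H)^-]<\infty$.
\end{itemize}
\end{definition}
Property (a) is the martingale condition of \cite{KaS,CKT}. Property (b) excludes arbitrage. It also excludes free lunches with vanishing risk, since $G(H^n)\ge-\varepsilon_n$ implies $\EE_Q|G(H^n)|\le2\varepsilon_n$.

\begin{problem}
Decide which markets have a pricing measure for every delay $\theta>0$, and find how fast the value of trading can grow as $\theta\to0$.
\end{problem}

\noindent We prove three results.
\begin{itemize}
\item If $A=0$, then (R) alone gives a pricing measure for every $\theta>0$ (Theorem \ref{th:state}).
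\item For general $A$, assume (R) and the condition (F) of Section \ref{sec:add}, which says that the state can move quickly at a small cost. Then there is an explicit $T^*\in[0,\infty]$ such that a pricing measure exists for every $\theta>0$ if $T<T^*$, while a deterministic arbitrage exists if $T>T^*$ (Theorem \ref{th:add}). So, for $T\ne T^*$, the shortest delay excludes arbitrage exactly when a total lack of information does. In the market of \cite{AO}, with constant coefficients and a Brownian part in the underlying process, $T^*=\infty$ (Theorem \ref{th:AO}).
\item If $A=0$, the prices are integrable and the transition probabilities satisfy a local lower bound, then the exponential utility certainty equivalent is $O(1/\theta)$. This order is attained in a market with two reflecting barriers (Theorems \ref{th:upper} and \ref{th:lower}).
\end{itemize}
The pricing measure does not cancel the singular drift. Instead it redraws the state at a dense set of random times, so that old information says nothing about the present. The times are placed in such a way that the one-dimensional marginals do not reveal them. Prescribing the end point law of a Markov process is Schr\"odinger's classical device, see \cite{LRZ}. To place the times we use the finitely dependent colouring of Holroyd \& Liggett \cite{HL}.

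\begin{remark}
The assumption $t_0>0$ cannot be dropped: if $Z=|B|$ for a Brownian motion $B$ started at $0$, buying at time $0$ is an arbitrage. We do not settle the case $T=T^*$ in general.
\end{remark}

\section{Preliminaries}

In this section we assume (R) and fix $0<\delta\le1/4$. Densities and conditional laws which depend on parameters are chosen jointly measurable, as is possible on standard Borel spaces. We write $\mu(F)=\int F\,d\mu$. The constant $C$ may change from line to line.

\subsection{A random grid with finite memory}

By \cite[Theorem 1]{HL} there is a stationary sequence $(C_k)_{k\in\mathbb Z}$ with values in $\{1,2,3,4\}$ such that $C_k\ne C_{k+1}$ a.s., and $(C_j)_{j<k}$ is independent of $(C_j)_{j>k}$ for each $k$. Let $\mathcal J$ be the set of its local maxima. No two neighbours belong to $\mathcal J$. Any six consecutive integers contain a point of $\mathcal J$, because a string without an interior local maximum first decreases and then increases, and so has at most seven terms.

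Let $V_k$ be $1_{\mathcal J}(k)$ times an independent uniform variable on $[0,1]$, these variables being independent for different $k$. Then $(V_k)$ is stationary, and $(V_j)_{j\le k}$ is independent of $(V_j)_{j\ge k+4}$. Define
\[
\tau_k=2\delta\big(k+\tfrac12V_k+V_{k+1}+\dots+V_{k+7}\big),\qquad \ell_k=\tau_{k+1}-\tau_k .
\]

\begin{lemma}
We have $2\delta k\le\tau_k\le2\delta(k+8)$, $\delta\le\ell_k\le4\delta$ and $\EE[\ell_0]=2\delta$. For Borel $F\ge0$,
\begin{equation}\label{campbell}
\EE\Big[\sum_kF(\tau_k,\ell_k)\Big]=\frac1{2\delta}\int_\RR\EE[F(u,\ell_0)]\,du .
\end{equation}
\end{lemma}

\bproof The first assertions follow from
\[
\ell_k=2\delta\big(1+V_{k+8}-\tfrac12(V_k+V_{k+1})\big),\qquad V_k+V_{k+1}\le1 .
\]
By stationarity, the left side of \eqref{campbell} equals $\EE[\sum_kF(2\delta k+\tau_0,\ell_0)]$. Given $\mathcal J,V_0,V_1,V_8$, the length $\ell_0$ is known, while $V_2+\dots+V_7$ is a nonempty sum of independent uniform variables. Hence $\tau_0$ is conditionally uniform modulo $2\delta$, which gives \eqref{campbell}. \fproof

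\subsection{Blocks with independent end points}

A path of length $\ell$ is a path stopped at time $\ell$, and $P_m^\ell$ is its law under $P_m$. Its \emph{pieces} are its restrictions to subintervals, shifted to start at time $0$ with $A_0=0$. The \emph{end point density} of a measure $\mu\ll P_m^\ell$ is the density of the law of $(X_0,X_\ell)$ under $\mu$ with respect to $m\otimes m$. Fix a continuous function $\bar g\ge|g|$, and for a path of length $\ell$ put
\[
\|\omega\|=\sup_{t\le\ell}\big(\bar g(X_t)+|A_t|\big)<\infty .
\]

\begin{definition}
A measurable family $(R_\ell)_{\delta\le\ell\le4\delta}$ of finite measures $R_\ell\ll P_m^\ell$ is \emph{tame} if, for some $C$ and all $\ell$, we have $R_\ell(\|\omega\|^2)\le C$ and, in the semimartingale case,
\begin{equation}\label{tame}
\int_\RR R_\ell\Big(\Big|\int_0^\ell h(u+t)\cdot dZ_t\Big|^2\Big)du\le C\int_\RR|h(t)|^2dt
\end{equation}
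for all step functions $h$ with compact support. It is a \emph{$\pi$-family} if, in addition, each $R_\ell$ is a probability measure equivalent to $P^\ell_m$ under which $(X_0,X_\ell)$ has law $\pi\otimes\pi$.
\end{definition}

Choose $P'\sim P_m$ such that $\|\omega\|$ is square integrable for paths of length $1$. In the semimartingale case we also arrange that $Z-Z_0\in\mathcal H^2(P')$ on $[0,1]$. This can be done by a further equivalent change of measure with bounded density \cite[Chapter IV]{P}. There is then a finite measure $\varrho$ on $[0,1]$ with
\[
\EE_{P'}\Big[\Big|\int_0^sh(t)\cdot dZ_t\Big|^2\Big]\le\int|h|^2d\varrho,\qquad s\le1 .
\]
Thus the stopped laws $P'^{\,s}$ satisfy both bounds of the definition, uniformly in $0<s\le1$. We put $D'_s=dP'^{\,s}/dP_m^s>0$.

\begin{lemma}\label{lem:block}
There exist a probability measure $\pi=f\cdot m$ with $f>0$, and a $\pi$-family $(R^0_\ell)$.
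\end{lemma}

\bproof By (R), $P'^{\,s}$ has an end point density $q'_s$ with values in $(0,\infty)$. Put
\[
w_s=D'_s/\max(1,q'_s(X_0,X_s)),\qquad q_s=\min(1,q_s').
\]
Then $w_sP^s_m\le P'^{\,s}$, and $w_sP_m^s$ has end point density $q_s$. Cut a path of length $\ell$ at time $s$ into pieces $\omega^1,\omega^2$, and define
\[
\mu_{s,\ell}=w_s(\omega^1)w_{\ell-s}(\omega^2)P_m^\ell,\qquad \mu_\ell=\int_0^\ell\mu_{s,\ell}\,ds .
\]
By the Markov property and $q\le1$, the laws of $\omega^1$ and $\omega^2$ under $\mu_{s,\ell}$ are dominated by $P'^{\,s}$ and $P'^{\,\ell-s}$. We have $\|\omega\|\le\|\omega^1\|+\|\omega^2\|$, and the integral in \eqref{tame} splits at $s$. Hence $(\mu_\ell)$ is tame. Its end point density is
\[
r_\ell(x,y)=\int_0^\ell\int_Eq_s(x,z)\,q_{\ell-s}(z,y)\,m(dz)\,ds .
\]
Let $f_0(x)$ be the largest number of the form $1/n$ for which the set
\[
\{(s,z)\in(0,4\delta)\times E:\ \min(q_s(x,z),q_s(z,x))<f_0(x)\}
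\]
has $ds\otimes m$-measure at most $\delta/4$. Since $\ell\ge\delta$, we get $r_\ell(x,y)\ge\frac\delta2f_0(x)f_0(y)$. Put $f=f_0/m(f_0)$ and
\[
R_\ell^0=\frac{f(X_0)f(X_\ell)}{r_\ell(X_0,X_\ell)}\,\mu_\ell\le C\mu_\ell .
\]
This family has all the required properties. \fproof

\subsection{Pasting the blocks}\label{sec:paste}

Assume that $100\delta\le\min(\theta,t_0)$. Let $R^1,\dots,R^r$ be $\pi$-families with the same $\pi$, and let $p_1,\dots,p_r:\RR\to[0,1]$ be Borel functions with sum $1$. Let $\tau\in[\delta,5\delta]$ be the first grid point in $[\delta,\infty)$. Given the grid, we generate a path as follows.
\begin{itemize}
\item On $[0,\tau]$ we use $P$, weighted by the density of $\pi$ with respect to $P_{X_0}(X_\tau\in\cdot)$, evaluated at $X_\tau$. Then $X_\tau$ has law $\pi$ and is independent of $X_0$.
\item On each $[\tau_k,\tau_{k+1}]$ with $\tau\le\tau_k\le t_1$ we use $\sum_jp_j(\tau_k)R^j_{\ell_k}$, conditioned to start at the current state.
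\item After that we use the original Markov law.
\end{itemize}
Let $Q$ be the law of this path, averaged over the grid. Given the grid, the law has a density with respect to $P$ which is a finite product of a.s. positive factors. Hence $Q\sim P$.

\begin{lemma}\label{lem:paste}
(i) For $s\in I$, the process $(X_t,A_t-A_s)_{s\le t\le t_1}$ is independent of $\cF_{s-50\delta}$ under $Q$.\\
(ii) $\sup_{t\in I}\EE_Q[|g(X_t)|^2+|A_t-A_{t_0}|^2]<\infty$.\\
(iii) If $\EE_Q[Z_t-Z_{t_0}]=0$ for all $t\in I$, then $Q$ is a pricing measure for the delay $\theta$.
\end{lemma}

\bproof (i) Take independent variables $\xi_k$ with law $\pi$ and independent uniform variables $\eta_k$, all independent of the grid and of $X_0$. Since the end points of each block are independent, we can realise block $k$ as a bridge from $\xi_k$ to $\xi_{k+1}$, which is a function of $V_k,\dots,V_{k+8},\xi_k,\xi_{k+1},\eta_k$. The initial block uses only $X_0$, one extra uniform variable and variables of index at most $9$. So the path up to time $u$ uses indices at most $u/(2\delta)+9$. The process in (i) uses only indices above $s/(2\delta)-9$. For $u=s-49\delta$ the two sets of indices are more than $3$ apart, and so the two objects are independent. Finally, $\cF_{s-50\delta}$ is contained in the completed $\sigma$-algebra of the path up to time $s-49\delta$.

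(ii) At most $T/\delta+2$ blocks meet $I$, and the initial block is not among them. So (ii) follows from tameness. In the semimartingale case, the Cauchy--Schwarz inequality, \eqref{campbell} and \eqref{tame} also give
\begin{equation}\label{L2}
\EE_Q\Big[\Big|\int_{t_0}^{t_1}h(t)\cdot dZ_t\Big|^2\Big]\le C\int_I|h(t)|^2dt
\end{equation}
for deterministic step functions $h$.

(iii) Property (a) follows from (i) and (ii). For (b), put $s_k=t_0+50\delta k$, $k\ge-1$. Let $H\in\mathcal A_\theta$, and let $G_k$ be its gain on $I_k=(s_k,s_{k+1}]\cap I$. On $I_k$ the strategy is $\mathcal B(\RR)\otimes\cF_{s_{k-1}}$-measurable, while the increments of $Z$ are centred and independent of $\cF_{s_{k-1}}$. We claim that
\begin{equation}\label{cond}
\EE_Q[|G_k|\,|\cF_{s_{k-1}}]<\infty,\qquad \EE_Q[G_k|\cF_{s_{k-1}}]=0\quad\text{a.s.}
\end{equation}
This is clear for simple $H$. In the semimartingale case, independence and \eqref{L2} show that the integral over $I_k$ extends from bounded simple integrands to a bounded linear map from $L^2(I_k\times\Omega,\mathcal B\otimes\cF_{s_{k-1}},dt\otimes Q)$ to the centred elements of $L^2(Q)$. By the monotone class theorem and dominated convergence for stochastic integrals, this map is the stochastic integral for all bounded integrands. By truncation the same holds for all $Z$-integrable elements of this $L^2$ space. Applying this to $1_FH$, with $F\in\cF_{s_{k-1}}$ and $F\subset\{\int_{I_k}|H|^2dt\le n\}$, we get \eqref{cond}.

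We finish with a discrete time argument, as in \cite[Lemma 2.1]{BD}. By \eqref{cond},
\[
Y_{-1}=0,\qquad Y_j=\sum_{0\le k<j}G_k+\EE_Q[G_j|\cF_{s_j}],\quad j\ge0,
\]
is a generalised martingale for $(\cF_{s_j})$, and it equals $G(H)$ after finitely many steps. A generalised martingale in finite discrete time which starts at $0$, and whose last value has an integrable negative part, is a martingale \cite[Theorems 1 and 2]{JS}. This proves (b). \fproof

\section{No arbitrage in a Markov market under delayed information}

\subsection{The case when prices are functions of the state}

We are ready for the first main result.

\begin{theorem}\label{th:state}
Assume (R), and let $Z=g(X)$. For every $\theta>0$ there is a pricing measure $Q$ for the delay $\theta$. In particular there is no arbitrage in $\mathcal A_\theta$.

Moreover, under $Q$ the variable $X_t$ is independent of $\cG_t$ and has the same law for all $t\in I$. Hence the same $Q$ satisfies Definition \ref{def:pm}(a) for every bounded Borel function of $X$.
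\end{theorem}

\bproof Take $\delta\le1/4$ with $100\delta\le\min(\theta,t_0)$, and paste the single family $R^0$ of Lemma \ref{lem:block}. For $t\in I$ and Borel $F\ge0$, formula \eqref{campbell} gives
\begin{align}
\EE_Q[F(X_t)]&=\EE\Big[\sum_k1_{\{0\le t-\tau_k<\ell_k\}}R^0_{\ell_k}\big(F(X_{t-\tau_k})\big)\Big]\nonumber\\
&=\frac1{2\delta}\EE\Big[\int_0^{\ell_0}R^0_{\ell_0}(F(X_s))\,ds\Big].\label{marginal}
\end{align}
This does not depend on $t$. Now apply Lemma \ref{lem:paste}. \fproof

\begin{example}
A regular diffusion on an interval, without killing or absorption, has a strictly positive transition density with respect to its speed measure \cite[Section 4.11]{IM}. So the theorem covers all such price processes, with any reflecting barriers, skew points and sticky points. It also covers every time-homogeneous jump diffusion in $\RR^n$ with strictly positive transition densities, and prices like $|B_t|^{1/2}$ which are not semimartingales.
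\end{example}

\subsection{The case with an additive drift}\label{sec:add}

If $A$ is increasing, a stationary law cannot make $Z$ centred. The mean of $g(X_t)$ has to fall at the rate at which the mean of $A_t$ rises. We now determine for how long this can go on. Define the $\RR^{2d}$-valued additive process
\[
\Gamma_t=\Big(\int_0^tg(X_s)\,ds,\ A_t\Big).
\]
Let $K_0$ be the union over $t>0$ of the supports of $\Gamma_t/t$ under $P_m$, and let $K$ be the closed convex hull of $K_0$. Thus $K$ is the set of possible average pairs (level, drift). By (R), the Markov property and right continuity, $P$-a.s.,
\begin{equation}\label{inK}
\frac{\Gamma_t-\Gamma_s}{t-s}\in K\quad\text{for all }0<s<t .
\end{equation}
We write $\ri K$ for the relative interior and $\aff K$ for the affine hull.

\begin{definition}
The \emph{critical horizon} $T^*$ is the supremum of the lengths of the compact intervals on which there is a smooth $\RR^d$-valued curve $z$ with
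\begin{equation}\label{incl}
(z(t),-z'(t))\in\ri K\quad\text{for all }t .
\end{equation}
If there is no such curve we put $T^*=0$.
\end{definition}
We will use the following condition on fast moves. It is verified for local time models in Section \ref{sec:levy}.
\begin{itemize}
\item[(F)] For every $\varepsilon>0$, the $m\otimes m$-measure of the set of $(x,y)$ with
\[
P_x\Big(\sup_{s\le\eta}|\Gamma_s|\le\varepsilon\,\Big|\,X_\eta=y\Big)>0
\]
tends to $1$ as $\eta\to0$.
\end{itemize}
To a $\pi$-family $R$ we attach the function
\[
M^R(s)=\frac1{2\delta}\EE\big[R_{\ell_0}(\Gamma_{s\wedge\ell_0})\big],\quad s\ge0,\qquad M^R(s)=0,\quad s<0 .
\]
It is constant for $s\ge4\delta$. The next lemma shows that each point of $K_0$ can be imitated by short blocks.

\begin{lemma}\label{lem:phase}
Assume (R) and (F). Let $v\in K_0$ and $\varepsilon>0$. For every sufficiently small $\delta$, and with $\pi$ from Lemma \ref{lem:block}, there is a $\pi$-family $R$ such that
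\[
|M^R(4\delta)-v|\le3\varepsilon,\qquad \sup_s|M^R(s)|\le|v|+3\varepsilon .
\]
\end{lemma}

\bproof \emph{Step 1: a law with the right mean.} Let $v$ be in the support of $\Gamma_{t_*}/t_*$. For large $c$ the event
\[
F_*=\Big\{|\Gamma_{t_*}/t_*-v|<\varepsilon,\ \sup_{t\le t_*+1}|\Gamma_t|\le c\Big\}
\]
has positive $P_m$-probability. Take a path from $P_m(\cdot|F_*)$, shift it by an independent uniform time in $[0,t_*]$, and call the resulting law $\tilde P$. By (R), $\tilde P\ll P_m$. For $s\le1$ we have $|\Gamma_s|\le2c$ under $\tilde P$, and the law of $X_s$ is dominated by the finite measure
\[
\lambda=\frac1{t_*}\int_0^{t_*+1}P_m(X_u\in\cdot\,|F_*)\,du\ll m .
\]
Moreover,
\[
\tilde P(\Gamma_s)=\frac1{t_*}\int_0^s\EE_{P_m}[\Gamma_{t_*+u}-\Gamma_u|F_*]\,du .
\]
By right continuity, for all sufficiently small $\delta$,
\begin{equation}\label{tilde}
|\tilde P(\Gamma_s)-sv|\le2\varepsilon s,\qquad s\le4\delta .
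\end{equation}
Fix such a $\delta$, and put $\tilde D_s=d\tilde P^s/dP_m^s$.

\emph{Step 2: fast moves at both ends.} Let $\eta<\delta/4$ and $F=\{\sup_{s\le\eta}|\Gamma_s|\le\varepsilon\delta/2\}$. Let $e$ be the end point density of $1_FP_m^\eta$. By (F), $(m\otimes m)(e=0)\to0$ as $\eta\to0$. Cut a path of length $\ell$ into pieces $\omega^1,\omega^2,\omega^3$ of lengths $\eta,\ell-2\eta,\eta$, and put
\[
\rho_\ell=f(X_0)\,\frac{1_F(\omega^1)}{e(X_0,X_\eta)}\,\tilde D_{\ell-2\eta}(\omega^2)\,\frac{1_F(\omega^3)}{e(X_{\ell-\eta},X_\ell)}\,f(X_\ell),
\]
with $\rho_\ell=0$ where a denominator vanishes. By the Markov property, the law of $(X_0,\omega^2,X_\ell)$ under $\rho_\ell P_m^\ell$ is $\pi\otimes\tilde P^{\ell-2\eta}\otimes\pi$, restricted to the set where both denominators are positive. So its end point law is at most $\pi\otimes\pi$. The missing mass is at most $(\pi\otimes\lambda+\lambda\otimes\pi)(e=0)$, which tends to $0$ with $\eta$.

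Under this measure, $\Gamma_s$ differs by at most $\varepsilon\delta$ from $\Gamma_{s'}(\omega^2)$, where $s'=(s-\eta)^+\wedge(\ell-2\eta)$. In particular $|\Gamma_s|\le2c+\varepsilon\delta$. By \eqref{tilde},
\begin{equation}\label{rho}
|P_m^\ell(\rho_\ell\Gamma_s)-sv|\le2\varepsilon s+\varepsilon\delta+o(1)\quad\text{as }\eta\to0,
\end{equation}
uniformly in $s\le\ell$ and $\ell\in[\delta,4\delta]$.

\emph{Step 3: completion.} Put $\rho_{\ell,n}=(1-1/n)\min(\rho_\ell,nD'_\ell)$, which increases to $\rho_\ell$ as $n\to\infty$. The end point law of $\rho_{\ell,n}P_m^\ell$ has a density $\beta_\ell\le1-1/n$ with respect to $\pi\otimes\pi$. Then
\[
R_\ell=\rho_{\ell,n}P_m^\ell+(1-\beta_\ell(X_0,X_\ell))R^0_\ell
\]
is a $\pi$-family, since $R^0_\ell/n\le R_\ell\le nP'^{\,\ell}+R^0_\ell$. If we take first $\eta$ small and then $n$ large, the mass of the second term, averaged over $\ell=\ell_0$, becomes as small as we like. By tameness of $R^0$ and the Cauchy--Schwarz inequality, so does its contribution to $M^R$. Together with \eqref{rho} and $\EE[\ell_0]=2\delta$, this gives
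\[
\big|2\delta M^R(s)-\EE[s\wedge\ell_0]\,v\big|\le6\varepsilon\delta\quad\text{for all }s\ge0 .
\]
Both claims follow. \fproof

\noindent The second main result is a dichotomy.

\begin{theorem}\label{th:add}
Assume (R).
\begin{itemize}
\item[(i)] If (F) holds and $T<T^*$, then for every $\theta>0$ there is a pricing measure for the delay $\theta$.
\item[(ii)] If $T>T^*$, then there is a deterministic $h\in C_c^\infty((t_0,t_1);\RR^d)$ whose gain
\[
G=-\int_Ih'(t)\cdot Z_t\,dt
\]
is nonnegative a.s. and positive with positive probability. There is no pricing measure for any delay. In the semimartingale case, $G=G(h)$ and $h$ is an arbitrage in every $\mathcal A_\theta$.
\end{itemize}
\end{theorem}

\bproof (i) We mix finitely many families from Lemma \ref{lem:phase}, with weights depending on time. The errors of that lemma must be removed exactly. For this we first reduce the problem to finite dimensions.

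\emph{Step 1: the weights.} There is a solution $v=(z,-z')$ of \eqref{incl} on a compact interval $I'$ which contains $I$ in its interior. Since $\ri K$ is the relative interior of the convex hull of $K_0$, and $v(I')$ is compact, there are points $v_j=(z_j,a_j)\in K_0$, $1\le j\le r$, which affinely span $\aff K$ and whose convex hull contains $v(I')$ in its relative interior. A partition of unity gives smooth functions $p_j>0$ on $I'$ with $\sum_jp_j=1$ and $\sum_jp_jv_j=v$. They solve the system
\[
\sum_j(p_j'z_j+p_ja_j)=0,\qquad \sum_jp_j'=0 .
\]
By Lemma \ref{lem:ode} and a normalisation, this system has a solution $p^0$ whose components are exponential polynomials, are positive on $I'$, and have sum $1$. Then $v^0=\sum_jp_j^0v_j$ has the form $(z^0,-(z^0)')$.

Let $W$ be a finite-dimensional, translation invariant space of exponential polynomials containing the constants and all $p_j^0$. It is closed under differentiation. Define the affine spaces
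\[
\mathcal P=\Big\{p\in W^r:\sum_jp_j=1\Big\},\qquad \mathcal W=\{v\in W^{2d}:v(t)\in\aff K\text{ for all }t\}.
\]
The map $\mathcal L_0p=\sum_jp_jv_j$ takes $\mathcal P$ onto $\mathcal W$. Let $\iota:\mathcal W\to\mathcal P$ be an affine right inverse with $\iota(v^0)=p^0$. Let $\mathcal N$ be the open set of those $p\in\mathcal P$ which are positive on $I'$.

\emph{Step 2: the means under the pasted law.} Let $0<\varepsilon<1$. Take $\delta\le\varepsilon$ so small that Section \ref{sec:paste} applies, that $t_0-4\delta\in I'$, and that Lemma \ref{lem:phase} gives $\pi$-families $R^j$ for all the $v_j$. Put $M_j=M^{R^j}$. For $p\in\mathcal N$, paste these families with the weights $p_j$ on $I'$ and with constant weights elsewhere. Call the result $Q_p$. By \eqref{campbell}, for $s<t$ in $I$,
\begin{equation}\label{mean}
\EE_{Q_p}[\Gamma_t-\Gamma_s]=\sum_j\int_\RR p_j(u)\big(M_j(t-u)-M_j(s-u)\big)du=\int_s^t(\mathcal Lp)(u)\,du,
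\end{equation}
where
\[
(\mathcal Lp)(t)=\sum_j\Big(p_j(t-4\delta)M_j(4\delta)+\int_0^{4\delta}p_j'(t-s)M_j(s)\,ds\Big).
\]
This is a linear map $W^r\to W^{2d}$. By Lemma \ref{lem:phase}, $\|\mathcal L-\mathcal L_0\|\le C\varepsilon$, with $C$ depending only on $W$ and the $v_j$.

\emph{Step 3: exact correction.} By \eqref{inK} and \eqref{mean}, $(\mathcal Lp)(t)\in K$ for $t\in I$ and $p\in\mathcal N$. By analyticity $\mathcal Lp\in\mathcal W$. Since $\mathcal N$ is open and nonempty, $\mathcal L$ maps all of $\mathcal P$ into $\mathcal W$. So $\mathcal L\iota$ is an affine map of $\mathcal W$ into itself which tends to the identity as $\varepsilon\to0$. For small $\varepsilon$ it is invertible, and $p=\iota(\mathcal L\iota)^{-1}v^0$ belongs to $\mathcal N$. Then $\mathcal Lp=v^0$.

For $Q=Q_p$, formula \eqref{mean} now gives $\EE_Q[A_t-A_s]=z^0(s)-z^0(t)$ on $I$, and $\EE_Q[g(X_t)]=z^0(t)$ for a.e. $t\in I$. The last identity holds for all $t\in I$, because by \eqref{campbell}
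\[
\EE_Q[g(X_t)]=\frac1{2\delta}\sum_j\int_0^{4\delta}p_j(t-s)\,\EE\big[1_{\{s<\ell_0\}}R^j_{\ell_0}(g(X_s))\big]ds
\]
is continuous in $t$. Hence $\EE_Q[Z_t-Z_s]=0$, and Lemma \ref{lem:paste}(iii) applies.

\medskip
(ii) Let $I''\subset(t_0,t_1)$ be a compact interval of length greater than $T^*$. Let $\mathcal C=C^\infty(I'';\aff K)$, and let $\mathcal U\subset\mathcal C$ be the nonempty, open, convex set of curves with values in $\ri K$. Put $\mathcal D(z,a)=z'+a$. By the definition of $T^*$, we have $0\notin\mathcal D\mathcal U$.

By Lemma \ref{lem:ode}, $\mathcal D\mathcal C$ is a closed affine subspace of $C^\infty(I'';\RR^d)$. By the open mapping theorem, $\mathcal D\mathcal U$ is relatively open in it. So the Hahn--Banach theorem gives a continuous linear functional $\Phi$ on $C^\infty(I'';\RR^d)$ which is strictly positive on $\mathcal D\mathcal U$. (If $0\notin\mathcal D\mathcal C$, separate $0$ from $\mathcal D\mathcal C$. Otherwise separate inside $\mathcal D\mathcal C$ and extend.)

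Let $\chi\ge0$ be a smooth probability density supported very close to $0$. With $\mathbf e_i$ the unit vectors, define $h_i(s)=\Phi(\chi(\cdot-s)\mathbf e_i)$. Then $h\in C_c^\infty((t_0,t_1);\RR^d)$. The random curve $v=(\chi*\Gamma)'$ on $I''$ satisfies $\mathcal Dv=\chi'*Z$, and hence
\[
\Phi(\mathcal Dv)=-\int_Ih'(s)\cdot Z_s\,ds=G .
\]
By \eqref{inK}, $v$ takes values in $K$ a.s. So it lies in the closure of $\mathcal U$, and $G\ge0$ a.s.

Choose $P''\sim P$ under which $\sup_{t\le t_1}|\Gamma_t|$ is integrable, and put $\bar v=\EE_{P''}[v]$. We show that $\bar v\in\mathcal U$, which gives $\EE_{P''}[G]=\Phi(\mathcal D\bar v)>0$. Suppose that $\bar v(t)\notin\ri K$ for some $t$. Then there is an affine function $\zeta(y)=\zeta_0+\zeta_1\cdot y$ which is nonnegative on $K$, is not identically zero on $K$, and vanishes at $\bar v(t)$. By \eqref{inK} the additive process $\Xi_s=\zeta_0s+\zeta_1\cdot\Gamma_s$ is nondecreasing on $(0,\infty)$, and
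\[
\int\chi(t-s)\,d\Xi_s=\zeta(v(t))=0\quad\text{a.s.}
\]
So $\Xi$ is a.s. constant on a fixed open interval. By the Markov property and (R), $\Xi$ vanishes $P_m$-a.s. on an initial interval, and then, by additivity, at all times. Thus $\zeta=0$ on $K_0$ and on $K$, a contradiction.

Finally, a measure $Q$ with property (a) would give $\EE_Q[G]=0$, which is impossible. The last assertion is integration by parts. \fproof

\noindent For one risky asset the critical horizon is given by an integral.

\begin{corollary}\label{cor:one}
Let $d=1$. If $\ri K$ meets the axis $\{a=0\}$, then $T^*=\infty$. Otherwise we may assume, after replacing $Z$ by $-Z$ if necessary, that $\ri K\subset\{a>0\}$. Then
\[
T^*=\int_O\frac{dz}{c(z)},\qquad c(z)=\min\{a:(z,a)\in K\},
\]
where $O$ is the interior of the projection of $K$ on the first axis.
\end{corollary}

\bproof In the first case a constant curve solves \eqref{incl}. In the second case a solution is strictly decreasing, takes values in $O$, and satisfies $-z'\ge c(z)$. This gives the upper bound. Conversely, on a compact subinterval of $O$ the convex function $c$ is a uniform limit of smooth functions $\tilde c\ge c$ whose graphs lie in $\ri K$. Solving $z'=-\tilde c(z)$ gives the lower bound. \fproof

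\begin{remark}
Theorem \ref{th:add}(i) is false without (F). Let $X$ be a stationary Markov chain on $\{-1,1\}$ with jump rate $1$, let $n_t$ count its jumps, and put $Z_t=(\int_0^tX_sds,\,n_t-t)$. Since $\EE[Z_t]=0$, part (ii) shows that $T^*=\infty$. Now let $\theta\le t_0$ divide $T$, and split $I$ into periods $(s,s+\theta]$. Hold $X_{s-\theta}$ units of the first asset in each period, and $4\theta$ units of the second asset throughout. Apart from the first period, each period without a jump in $(s-\theta,s+\theta]$ earns $\theta$, and each jump spoils at most two periods. So the total gain is at least $T-2\theta-4\theta T$, which is positive for small $\theta$.
\end{remark}

\section{The local time case}\label{sec:levy}

As in \cite{AO}, the local time of a process $Y$ at $y$ is the limit in probability of $\frac1{2\varepsilon}\int_0^t1_{\{|Y_s-y|<\varepsilon\}}ds$ as $\varepsilon\to0$.

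\begin{lemma}\label{lem:levy}
Let $X_t=X_0+\Sigma B_t+J_t$ in $\RR^n$, where $B$ is a Brownian motion and $\Sigma$ is invertible. Let
\[
A_t=\int_0^tb(X_s)\,ds+\sum_{i=1}^k\alpha_iL^i_t+\Lambda_t .
\]
Here $b$ is Borel and locally bounded, $\alpha_i\in\RR^d$, each $L^i$ is the local time at some level of a nonzero linear functional of $X$, and $(J,\Lambda)$ is a L\'evy process independent of $B$. Then (R) and (F) hold for every locally bounded Borel $g$.
\end{lemma}

\bproof The transition densities are strictly positive, so (R) holds with $m$ Gaussian. Let $x,y$ lie in a fixed ball, and condition $P_x$ on $X_\eta=y$. The conditional law of $(J,\Lambda)$ is equivalent to its original law. So for small $\eta$ the event $\sup_{s\le\eta}(|J_s|+|\Lambda_s|)\le\varepsilon/2$ has positive conditional probability.

Condition further on a path of $(J,\Lambda)$ in this event. Then $\Sigma B$ is a Brownian bridge. With probability tending to $1$ as $\eta\to0$, the process $X$ stays in a fixed larger ball, and then the integrals of $g(X)$ and $b(X)$ are $O(\eta)$. A nonzero linear functional of $X_s$ is Gaussian, with variance proportional to $s(\eta-s)/\eta$. By Fatou's lemma, the conditional mean of $L^i_\eta$ is therefore at most
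\[
C\int_0^\eta\Big(\frac{\eta}{s(\eta-s)}\Big)^{1/2}ds=C\pi\sqrt\eta .
\]
Hence, for small $\eta$ and a.e. $(x,y)$ in the ball, $\sup_{s\le\eta}|\Gamma_s|\le\varepsilon$ has positive conditional probability. \fproof

Consider now the market of \cite{AO} with constant coefficients. The discounted return and the underlying process are
\begin{align*}
dZ_t&=(\mu-r)\,dt+\alpha\,dL_t+\sigma\,dB_t+\int\gamma(\zeta)\,\widetilde N(dt,d\zeta),\\
dY_t&=\phi\,dB_t+\int\psi(\zeta)\,\widetilde N(dt,d\zeta).
\end{align*}
Here $L$ is the local time of $Y$ at a given level, $\widetilde N$ is an independent compensated Poisson random measure with L\'evy measure $\nu$, and $\gamma,\psi\in L^2(\nu)$. The trader observes $B$ and $\widetilde N$ with the delay $\theta$. A portfolio $u\in\mathcal A_\theta$ with $1+u\Delta Z>0$ gives the fraction of wealth held in the risky asset. The corresponding discounted wealth is the stochastic exponential of $\int u\,dZ$, started from $1$ at time $t_0$.

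\begin{theorem}\label{th:AO}
Assume that $\sigma\ne0$ and $\phi\ne0$. For every $\alpha\in\RR$, $T>0$ and $\theta>0$ this market has a pricing measure for the delay $\theta$. In particular, a portfolio whose discounted terminal wealth is at least $1$ a.s. has discounted terminal wealth $1$ a.s.
\end{theorem}

\bproof Take $X=Y$, $g(x)=\sigma x/\phi$ and $A=\alpha L+\Lambda$, where
\[
\Lambda_t=(\mu-r)t+\int_0^t\int\Big(\gamma-\frac\sigma\phi\psi\Big)\widetilde N(ds,d\zeta).
\]
Then $g(X)+A$ has the same increments as $Z$, and Lemma \ref{lem:levy} gives (R) and (F).

Let $a_0$ be in the support of $\Lambda_1$, and let $\varepsilon>0$. For some $c$, the event that $|\Lambda_1-a_0|<\varepsilon$ and $\sup_{t\le1}|Y_t-Y_0|\le c$ has positive probability. If $|Y_0|$ is large, then $L_1=0$ on this event. So $K$ contains points $(z,a)$ with $|a-a_0|\le\varepsilon$ and with $z$ arbitrarily large of either sign. Being closed and convex, $K$ contains the line $\RR\times\{a_0\}$. Thus $K=\RR\times K'$ for an interval $K'$. For $a\in\ri K'$ the curve $z(t)=-at$ solves \eqref{incl} for all $t$. Hence $T^*=\infty$, and Theorem \ref{th:add}(i) applies.

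The logarithm of the discounted terminal wealth is at most $G(u)$. If it is nonnegative a.s., then $G(u)=0$ a.s. by property (b), and the last claim follows. \fproof

\begin{example}\label{ex:pi}
Let $L$ be the local time of $B$ at $0$, and let
\[
Z_t=B_t+\int_0^t(1+B_s^2)\,ds+\alpha L_t .
\]
Short paths which avoid $0$ show that $K\supset\{a\ge1+z^2\}$. If $\alpha\ge0$, Jensen's inequality gives equality, and so
\[
T^*=\int_\RR\frac{dz}{1+z^2}=\pi
\]
by Corollary \ref{cor:one}. If $\alpha<0$, short paths near $0$ with $L_t\ge\sqrt t$ give points of $K$ with $a<0$, and so $T^*=\infty$. Thus a singular drift can even remove an arbitrage for the delayed trader.

For $\alpha\ge0$ and $T>\pi$ the arbitrage can be written down. Put $\kappa=\pi/T<1$, $\varphi_t=\kappa(t-t_0)$ and $h=\sin^2\varphi$. Then
\[
G(h)=\int_I(B_t\sin\varphi_t-\kappa\cos\varphi_t)^2dt+\alpha\int_Ih\,dL+\frac{(1-\kappa^2)T}2\ \ge\ \frac{(1-\kappa^2)T}2 .
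\]
For small $\varepsilon>0$ the fraction $u=\varepsilon h$ gives the logarithmic wealth $\varepsilon G(h)-\frac{\varepsilon^2}2\int_Ih^2dt>0$ a.s. Yet the expected logarithmic wealth of every bounded delayed portfolio is at most $\frac12\EE[\int_I\hat b_t^2dt]<\infty$. Here $\hat b_t$ is $\EE[1+B_t^2|\cG_t]$ plus $\alpha$ times the conditional density of $B_t$ at $0$, which is bounded on $I$.
\end{example}

\section{The value of trading when the delay tends to 0}

In this section $Z=g(X)$, $P=P_{x_0}$, and $\EE|Z_t|<\infty$ for $t\in I$. The certainty equivalent for exponential utility is
\[
\mathcal V(\theta)=\sup\big\{-\ln\EE[e^{-G(H)}]:\ H\in\mathcal A_\theta\text{ simple and bounded}\big\}.
\]
We replace (R) by a local condition:
\begin{itemize}
\item[(D)] There is $\kappa\in(0,1)$ such that, for every small $\delta$, some probability measure $\pi$ on $E$ satisfies $P_x(X_\ell\in\cdot)\ge\kappa\pi$ for all $\ell\in[\delta,5\delta]$, both for $x=x_0$ and for $\pi$-a.e. $x$.
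\end{itemize}
For example, (D) holds in $\RR^n$ if, for small $t$, the transition density is at least $ct^{-n/\beta}$ between all points within distance $t^{1/\beta}$ of $x_0$. One takes $\pi$ uniform on the ball of radius $\delta^{1/\beta}$.

\begin{theorem}\label{th:upper}
Assume (D). There is a constant $C$ such that, for all small $\theta$, all simple bounded $H\in\mathcal A_\theta$, all concave $U:\RR\to(-\infty,0]$ and all $x\in\RR$,
\[
\EE[U(x+G(H))]\le e^{-C/\theta}\,U(x).
\]
In particular, $\mathcal V(\theta)\le C/\theta$.
\end{theorem}

\bproof Put $\delta=\theta/100$. Paste as in Section \ref{sec:paste}, but weight every block, as we did the initial one, by the density of $\pi$ with respect to its transition probability. This density is at most $1/\kappa$, and there are at most $1+t_1/\delta$ weighted blocks. Hence $Q\le e^{C/\theta}P$, and $Z_t\in L^1(Q)$ for $t\in I$.

The proofs of Lemma \ref{lem:paste}(i) and of \eqref{marginal} use only that the blocks have end point law $\pi\otimes\pi$, so they still apply. Therefore $\EE_Q[G(H)]=0$. Since $U\le0$, Jensen's inequality gives
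\[
\EE[U(x+G(H))]\le e^{-C/\theta}\,\EE_Q[U(x+G(H))]\le e^{-C/\theta}\,U(x).
\]
\fproof

\subsection{The reflected Brownian motion case}

We now show that the order $1/\theta$ cannot be improved. The strategy sells a claim which pays only outside the range of the price, and hedges it with a delay. For mispricing of this kind without delay see \cite{BDH}. For exponential moments of delayed hedging errors without reflection see \cite{D2}.

\begin{theorem}\label{th:lower}
Let $Z=X$ be Brownian motion reflected in $[0,1]$. There are constants $0<c<C$ such that, for all small $\theta$,
\[
c/\theta\le\mathcal V(\theta)\le C/\theta .
\]
\end{theorem}

\bproof Write $dX=dB+dL^0-dL^1$, where $L^i$ increases only when $X=i$. The transition density $p_t(x,y)$ dominates the Gaussian kernel. So (D) holds, and the upper bound follows from Theorem \ref{th:upper}.

Take a nonzero $\psi\ge0$ in $C_c^\infty(\RR)$ which vanishes on $[0,1]$, and put $u(t,x)=-\EE[\psi(x+B_{t_1-t})]$. Scale $\psi$ so that $u(t_0,\cdot)\le-1$ on $[0,1]$. Then $u_t+\frac12u_{xx}=0$, the derivatives of $u$ are bounded, and $u(t_1,\cdot)=0$ on $[0,1]$.

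Let $n=\lfloor T/\theta\rfloor$ and $b=T/n\in[\theta,2\theta]$. Put $s_k=t_0+kb$ and $x_k=X_{s_k}$. On $(s_k,s_{k+1}]$ hold $H_k=u_x(s_k,x_{k-1})$ shares. Then $H\in\mathcal A_\theta$ and
\begin{equation}\label{hedge}
G(H)\ge1-\sum_{k=0}^{n-1}e_k,\qquad e_k=u(s_{k+1},x_{k+1})-u(s_k,x_k)-H_k(x_{k+1}-x_k).
\end{equation}
By Taylor's formula, $|e_k|\le C(b+D_k^2)$, where $D_k=|x_k-x_{k-1}|+|x_{k+1}-x_k|$. Let $\EE_k$ denote conditional expectation given $\cF_{s_{k-1}}$. The process $X$ is distributed as a $1$-Lipschitz function of a Brownian motion. Hence $D_k/\sqrt b$ has conditionally Gaussian tails, uniformly in $k$ and $b$.

Let $y\sqrt b$ be the distance from $x_{k-1}$ to $\{0,1\}$. We use that $\EE_x[L^i_t]=\frac12\int_0^tp_s(x,i)\,ds$, and that $p_s(x,i)$ is comparable to $s^{-1/2}e^{-|x-i|^2/(2s)}$ for $s\le1$. On the support of $dL^i$ in $(s_k,s_{k+1}]$ we have $|u_x(t,X_t)-H_k|\le C(b+|x_{k-1}-i|)$. So the It\^o formula gives
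\[
\EE_k[e_k]=\EE_k\Big[\int_{s_k}^{s_{k+1}}\big(u_x(t,X_t)-H_k\big)\,d(L^0_t-L^1_t)\Big]\le C_1b\,e^{-y^2/8}.
\]
For $q(x)=(x-\frac12)^2$ we have $dq(X)=(2X-1)\,dB+dt-dL^0-dL^1$, and therefore
\[
\EE_k[q(x_k)-q(x_{k-1})]\le b-c_1\sqrt b\,e^{-y^2}
\]
with $c_1>0$. Put $\eta=1/(10T)$, and choose $\lambda>0$ such that $C_1e^{-y^2/8}\le\eta+\lambda c_1e^{-y^2}$ for all $y\ge0$. The corrected errors
\[
\tilde e_k=e_k+\lambda\sqrt b\,\big(q(x_k)-q(x_{k-1})\big)
\]
satisfy $|\tilde e_k|\le C(b+D_k^2)$ and, for small $b$, $\EE_k[\tilde e_k]\le2\eta b$. Hence there is $\varepsilon>0$, independent of $b$, with
\[
\EE_k[e^{2\varepsilon\tilde e_k/b}]\le1+4\varepsilon\eta+C\varepsilon^2\le e^{5\varepsilon\eta}.
\]
Since $\tilde e_k$ is $\cF_{s_{k+1}}$-measurable, we can iterate this bound over the even $k$ and over the odd $k$ separately. The Cauchy--Schwarz inequality then gives
\[
\EE\Big[\exp\Big(\frac\varepsilon b\sum_k\tilde e_k\Big)\Big]\le e^{5\varepsilon\eta n/2}=e^{\varepsilon/(4b)} .
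\]
The corrections telescope, so $|\sum_k\tilde e_k-\sum_ke_k|\le\lambda\sqrt b$. By \eqref{hedge}, for small $b$,
\[
\EE\big[e^{-\varepsilon G(H)/b}\big]\le e^{-\varepsilon/(2b)} .
\]
The strategy $\varepsilon H/b$ thus gives $\mathcal V(\theta)\ge\varepsilon/(4\theta)$. \fproof

\section{Appendix}

We record the classical facts about linear differential systems which were used in Theorem \ref{th:add}. An exponential polynomial is a real linear combination of the functions $t^ke^{\alpha t}\cos\beta t$ and $t^ke^{\alpha t}\sin\beta t$.

\begin{lemma}\label{lem:ode}
Let $I'$ be a compact interval of positive length, and let $\mathbf P$ be a matrix of real polynomials. The operator $\mathbf P(d/dt):C^\infty(I';\RR^k)\to C^\infty(I';\RR^l)$ has closed range, and the solutions of $\mathbf P(d/dt)p=0$ whose components are exponential polynomials are dense in its kernel.
\end{lemma}

\bproof By the Smith normal form, $\mathbf P=\mathbf U\mathbf\Delta\mathbf V$, where $\mathbf\Delta$ is diagonal and $\mathbf U,\mathbf V$ are polynomial matrices with polynomial inverses. The operators $\mathbf U(d/dt)$ and $\mathbf V(d/dt)$ are topological isomorphisms which, like their inverses, preserve exponential polynomials. So it suffices to treat scalar operators. A nonzero scalar operator is onto, and its kernel consists of exponential polynomials. The zero operator has range $\{0\}$, and polynomials are dense in $C^\infty(I')$. \fproof

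\end{document}
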